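# Near-optimal ADI methods for tensor Sylvester equations with convex spectral sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction implicit (ADI) method solves two-term Sylvester equations at a rate set by Zolotarev numbers. We study equations with $d$ terms whose spectra lie in compact convex sets with a Minkowski sum that avoids the origin. Any method built from one-directional shifted solves and products needs $\Gamma\log(1/\epsilon)-d$ of them to guarantee accuracy $\epsilon$, where $\Gamma$ is a sum of $d$ two-term condenser capacities. For every $\eta>0$, we construct a method that uses at most $((1+\eta)\Gamma+C\log(2+\kappa))\log(C/\epsilon)$ in exact arithmetic. Here, $\kappa$ is a condition number of the sets and $C$ depends only on $\eta$ and $d$. The lower bound is therefore asymptotically exact, leading constant included, when the sets approach a tangential contact. For all convex sets, it is attained up to a factor that depends only on $d$.

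## 1. Introduction

Consider the tensor Sylvester equation with $d\ge2$ terms:
$$
X\times_1A_1+X\times_2A_2+\cdots+X\times_dA_d=F,\tag{1.1}
$$
where $\times_i$ applies a matrix along the $i$th index. When $d=2$ and the matrices are normal, $J$ iterations of the ADI method [15] with optimal shifts reduce the error by a Zolotarev number. Fortunato and Townsend [7] used this fact to build a fast spectral Poisson solver on the square. On the cube they met an equation with three terms. Citing Wachspress [21], they observed that it is unclear how the iteration should be extended, and they nested three two-term iterations instead. This leaves a question:

> *Can an ADI method with three or more terms converge at the Zolotarev rate?*

Suppose that the spectra lie in compact convex sets $E_1,\dots,E_d$ with $0\notin E_1+\cdots+E_d$. Separating the $i$th term from the others gives a two-term problem. Asymptotically, that problem takes $\Gamma_i\log(1/\epsilon)$ ADI iterations, where $\Gamma_i$ is a condenser capacity, but each iteration needs an exact solve with the other $d-1$ terms. Let $\Gamma=\sum_i\Gamma_i$, and let $N(\epsilon)$ be the smallest number of *one-directional* solves and products that guarantees accuracy $\epsilon$. We prove that
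$$
\Gamma\log(1/\epsilon)-d\;\le\;N(\epsilon)\;\le\;\bigl((1+\eta)\Gamma+C\log(2+\kappa)\bigr)\log(C/\epsilon)\tag{1.2}
$$
for every $\eta>0$, with $C=C(\eta,d)$. Here, $\kappa$ is the second largest diameter of the sets, divided by the distance from their sum to the origin.

So the answer is asymptotically yes whenever $\Gamma\gg\log(2+\kappa)$. This regime includes disks, ellipses, and overlapping parallel segments that approach contact. In it, the exact inner solves can be removed at no cost to leading order. We also show that for all convex sets the answer is yes up to a factor that depends only on $d$.

The two-term argument cannot be copied. It works because the error is multiplied by a product $R_1(x_1)R_2(x_2)$ of rational functions that equals one on $x_1+x_2=0$. If $d\ge3$ and $\prod_iR_i(x_i)=1$ on $\sum_ix_i=0$, then differentiation shows that all the $R_i'/R_i$ equal one constant. The factors must be exponentials. We therefore approximate exponentials, in a chain of time steps. At each time we resolve only the eigenvalues that can still contribute, using one pole per wavelength. The total number of poles turns out to be, to leading order, the length–area lower bound for $\Gamma$.

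In 1962, Douglas [5] gave a three-term iteration that needs $\mathcal O(\log(2+\kappa)\log(1/\epsilon))$ solves for commuting positive definite matrices. For positive real spectra, the order of our upper bound is his. His step is nonexpansive on a sector only when the half-angle is at most $\pi/(2(d-1))$ [11]. Nested iterations [7, 20] multiply the iteration counts of their levels. Massei and Robol [13] give a quasi-optimal divide-and-conquer solver for positive definite, hierarchically semiseparable coefficients. Zolotarev numbers of convex sets are bounded in [16], and two-term bounds control tensor ranks and projection methods for low-rank $F$ [2, 18]. Grasedyck [9] inverts Kronecker sums with sums of exponentials, which is our starting point, and we also use the doubling idea of Smith [19]. Our lower bound adapts the classical argument for two terms [8]. The upper bound is the main contribution. We know of no earlier method for $d\ge3$ that matches the lower bound in its leading constant, or in its order for all convex sets.

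The result has limits. The constant $C$ is large, and we make no claim about practical speed. We use exact complex arithmetic and do not count the computation of scalar coefficients. For Poisson's equation on the cube, the two terms in the upper bound have the same order, so we do not determine the best constant for that problem.

Section 2 defines the class of methods and proves the lower bound. Section 3 constructs the new method, and section 4 compares the two bounds. Section 5 returns to spectral discretizations on the cube. Two scalar approximation lemmas are proved in the appendices.

## 2. ADI methods with $d$ terms

We ask that (1.1) have two properties.

**P1 (convex spectral sets).** *The numerical range of $A_i$ lies in a compact convex set $E_i\subset\mathbb C$ that has more than one point.*

For a normal matrix, P1 says that the eigenvalues lie in $E_i$.

**P2 (separation).** *The distance $\delta=\operatorname{dist}(0,E_1+\cdots+E_d)$ is positive.*

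We order the sets by decreasing diameter and write
$$
D=\operatorname{diam}E_2,\qquad \kappa=D/\delta,\qquad E=E_1\times\cdots\times E_d .
$$

A *step in direction $i$* takes a linear combination of $F$ and the tensors computed so far. It applies to this combination, along the $i$th index, either $A_i$ or $(A_i-pI)^{-1}$ with $p\notin E_i$. An *ADI method* is a finite list of steps, followed by a linear combination that gives the output $\tilde X$. The iterations in [5, 7, 15, 20] are of this kind when applied to (1.1).

Replacing each $A_i$ by a scalar $x_i$ turns the map $F\mapsto\tilde X$ into a rational function $r(x)$. The error $X-\tilde X$ is obtained by applying to $X$ the *residual function*
$$
R(x)=1-\sigma(x)r(x),\qquad \sigma(x)=x_1+\cdots+x_d .
$$
The method has *accuracy $\epsilon$* if $|R|\le\epsilon$ on $E$. This is equivalent to $\|X-\tilde X\|_F\le\epsilon\|X\|_F$ for all $F$ and all normal matrices that satisfy P1. For nonnormal matrices it gives
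$$
\|X-\tilde X\|_F\le(1+\sqrt2)^d\,\epsilon\,\|X\|_F .
$$
Indeed, the numerical range is a complete $(1+\sqrt2)$-spectral set [4], and this can be applied in one variable at a time.

Let $N(\epsilon)$ be the fewest steps in a method of accuracy $\epsilon\in(0,1)$. Applying one method to the residual left by another multiplies their residual functions, and costs $d$ extra steps. Hence $N(\epsilon_1\epsilon_2)\le N(\epsilon_1)+N(\epsilon_2)+d$, and the limit
$$
\Lambda=\lim_{\epsilon\to0}\frac{N(\epsilon)}{\log(1/\epsilon)}
$$
exists by subadditivity.

### 2.1. A lower bound in each direction

Let $S_i=-\sum_{j\ne i}E_j$. By P2, it is disjoint from $E_i$. Let $h_i$ be continuous on the Riemann sphere, equal to $0$ on $E_i$ and $1$ on $S_i$, and harmonic elsewhere. We define
$$
\Gamma_i=\frac1{2\pi}\int_{\mathbb C}|\nabla h_i|^2,\qquad \Gamma=\sum_{i=1}^d\Gamma_i .\tag{2.1}
$$
The complement of $E_i\cup S_i$ is conformally an annulus whose radii have ratio $e^{1/\Gamma_i}$.

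The Zolotarev number $Z_J(E_i,S_i)$ is the infimum of $\sup_{E_i}|B|/\inf_{S_i}|B|$ over rational functions $B$ of degree at most $J$. Gonchar [8] proved that
$$
Z_J(E_i,S_i)\ge e^{-J/\Gamma_i},\qquad \lim_{J\to\infty}Z_J(E_i,S_i)^{1/J}=e^{-1/\Gamma_i}.\tag{2.2}
$$

**Theorem 2.1.** *Suppose that P1 and P2 hold. If a method of accuracy $\epsilon$ takes $N_i$ steps in direction $i$, then $N_i+1\ge\Gamma_i\log(1/\epsilon)$. In particular, $N(\epsilon)\ge\Gamma\log(1/\epsilon)-d$.*

*Proof.* Let $p_1,\dots,p_{N_i}$ be the shifts in direction $i$, where a product counts as the shift $\infty$. By induction on the steps, the poles of $r$ as a function of $x_i$ are among these points, counted with multiplicity. The function $R$ has at most one more pole, $p_0=\infty$.

Take $z\in S_i$ and fix $x_j\in E_j$, $j\ne i$, with $\sum_{j\ne i}x_j=-z$. As a function of $x_i$, $R$ is bounded by $\epsilon$ on $E_i$. It equals one at $z$, unless $z$ is a shift. Let $G$ be the Green function of the complement of $E_i$ in the sphere. The maximum principle for $\log|R|-\sum_kG(\cdot,p_k)$ gives
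$$
\sum_{k=0}^{N_i}G(z,p_k)\ge\log(1/\epsilon),
$$
and this inequality is trivial if $z$ is a shift. The Green equilibrium measure of $S_i$ is a probability measure $\nu$ with $\int G(z,p)\,d\nu(z)\le1/\Gamma_i$ for all $p\notin E_i$ [17, §II.5 and §VIII.2]. Integrating against $\nu$ completes the proof. ∎

When $d=2$, $J$ classical ADI iterations take $2J$ steps, because their products can be recovered from the preceding solves. Thus $\Lambda=\Gamma$ by (2.2). This identity is what we mean by the Zolotarev rate.

### 2.2. Shifts that depend on the data

Theorem 2.1 concerns coefficients chosen from the sets alone. Choosing them from the matrices and $F$, as Krylov methods do, does not improve the worst-case rate. The proof uses the known connection between Cauchy matrices and Zolotarev numbers (see [3]).

**Theorem 2.2.** *Let the sets be as in P1 and P2, let $\Delta=\max_E|\sigma|$, and let $J_1,\dots,J_d$ be positive integers. There are diagonal matrices satisfying P1 and a tensor $F$ such that, for every $i$, every ADI method with $N_i<J_i$ has*
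$$
\frac{\|X-\tilde X\|_F}{\|X\|_F}\ge\frac{\delta\,e^{-J_i/\Gamma_i}}{\sqrt d\,\Delta\,(J_i+1)^2}.
$$

*Proof.* Fix $i$ and put $m=J_i+1$. Choose $y_1,\dots,y_m\in E_i$ and $z_1,\dots,z_m\in S_i$ to maximize $|\det\mathcal C|$, where $\mathcal C_{ab}=1/(y_a-z_b)$. By Cauchy's determinant formula,
$$
\frac1{|(\mathcal C^{-1})_{ba}|}=\frac{|B(y_a)|}{|B(z_b)|\,|y_a-z_b|},\qquad B(w)=\frac{\prod_{a'\ne a}(w-y_{a'})}{\prod_{b'\ne b}(w-z_{b'})}.
$$
This ratio is $|\det\mathcal C|$ divided by a minor that does not involve $y_a$ or $z_b$. So $(y_a,z_b)$ maximizes it over $E_i\times S_i$, and it is at least $Z_{J_i}(E_i,S_i)/\Delta$. Hence
$$
\|\mathcal C^{-1}\|_F\le m\Delta e^{J_i/\Gamma_i},\qquad \|\mathcal C\|_F\le m/\delta .
$$

Write $z_b=-\sum_{j\ne i}x_j^{(b)}$ with $x_j^{(b)}\in E_j$. Take $A_i=\operatorname{diag}(y_a)$ and $A_j=\operatorname{diag}(x_j^{(b)})$. Let $F$ be one wherever all indices other than the $i$th agree, and zero elsewhere. The nonzero entries of $X$ form the matrix $\mathcal C$.

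The same entries of $\tilde X$ form a singular matrix, because as a function of $x_i$, $r$ lies in a fixed space of dimension $N_i+1<m$. The relative error is therefore at least $1/(\|\mathcal C^{-1}\|_F\|\mathcal C\|_F)$. Finally, scale these $d$ examples so that each solution has norm one, and take their direct sum. ∎

Taking $J_i=\lfloor(1-\eta)\Gamma_i\log(1/\epsilon)\rfloor$ shows that data-dependent methods also need $(\Gamma-o(1))\log(1/\epsilon)$ steps in the worst case as $\epsilon\to0$.

## 3. An ADI method for convex spectral sets

We now construct a method that nearly meets these bounds.

### 3.1. The gap between the sets

Multiply (1.1) by a unimodular constant so that the point of $\sum_iE_i$ nearest to the origin is $\delta$. Write $\delta=\sum_ie_i$ with $e_i\in E_i$. By convexity, $\operatorname{Re}\sum_ix_i\ge\delta$ on $E$. Varying one variable shows that $\operatorname{Re}(x_i-e_i)\ge0$ on $E_i$.

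After replacing $A_i$ by $A_i-e_iI$, we may assume in sections 3 and 4 that
$$
0\in E_i\subset\mathbb H=\{\operatorname{Re}z\ge0\},\qquad \sigma=\delta+\sum_ix_i,\qquad S_i=-\delta-\sum_{j\ne i}E_j .\tag{3.1}
$$
This changes neither the capacities nor the step counts.

Let $g_i(\omega)$ be the distance between $S_i$ and $E_i$ along the line $\operatorname{Im}z=\omega$, with $g_i(\omega)=\infty$ if the line misses either set. The function $g_i$ is convex, and its minimum is $g_i(0)=\delta$. It is finite on a compact interval of length at most $\min\{\operatorname{diam}E_i,\operatorname{diam}S_i\}\le dD$.

Across the gap at height $\omega$, the function $h_i$ changes by one. By Cauchy–Schwarz, the integral of $|\nabla h_i|^2$ along that segment is at least $1/g_i(\omega)$. Therefore,
$$
\Gamma_*:=\frac1{2\pi}\sum_{i=1}^d\int_{\mathbb R}\frac{d\omega}{g_i(\omega)}\le\Gamma .\tag{3.2}
$$

The next lemma shows that $\sigma$ can be small only when every coordinate is near a narrow part of its gap.

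**Lemma 3.1.** *For each $x\in E$ and each $i$, there is a real $\omega$ with $g_i(\omega)\le\operatorname{Re}\sigma(x)$ and $|x_i-\mathrm i\omega|\le2|\sigma(x)|$.*

*Proof.* The point $z=x_i-\sigma$ lies in $S_i$. If $\operatorname{Im}x_i\cdot\operatorname{Im}z\le0$, take $\omega=0$, for which $g_i(0)=\delta\le\operatorname{Re}\sigma$.

Otherwise, let $\omega$ be whichever of $\operatorname{Im}x_i$ and $\operatorname{Im}z$ has smaller modulus. The segments $[0,x_i]\subset E_i$ and $[-\delta,z]\subset S_i$ both meet the line at height $\omega$. They do so at real parts at most $\operatorname{Re}x_i$ and at least $\operatorname{Re}z$, respectively. So $g_i(\omega)\le\operatorname{Re}\sigma$.

In both cases, $|\operatorname{Im}x_i-\omega|\le|\sigma|$ and $0\le\operatorname{Re}x_i\le|\sigma|$. ∎

### 3.2. Two rational approximations

Errors from many scales must be added, so we measure them with $\chi(t)=\min\{t,1/t\}$, where $\chi(0)=0$. It satisfies
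$$
\sum_{k\in\mathbb Z}\chi(2^kt)\le4,\qquad t\ge0.\tag{3.3}
$$
A rational function of degree $m$ that is bounded on $\mathbb H$ is a product of $m$ Möbius factors with finite poles outside $\mathbb H$. It can be applied in any direction with $m$ steps. We write $c$ for absolute constants.

The first lemma is the source of the leading constant.

**Lemma 3.2.** *Let $I\ni0$ be a compact real interval of length $\ell$. Let $a\ge1$ and $0<\eta,\zeta\le1/2$. There is a rational function $P$ with $|P|\le1$ on $\mathbb H$ and*
$$
\deg P\le(1+\eta)\frac{\ell}{2\pi}+c\Bigl(a+\frac1\eta\log\frac1{\eta\zeta}\Bigr),
$$
*such that $|P(y)-e^{-y}|\le\zeta\chi(|y|)$ for all $y\in\mathbb H$ with $\operatorname{dist}(y,\mathrm iI)\le a$.*

The second lemma integrates over a single time step. Define
$$
\beta(s)=\frac{1-e^{-s}}s,\qquad \varphi(s)=e^{-s}\beta(s),\qquad \psi(s)=e^{-s}\beta(s)^2 .
$$
On $\mathbb H$ we have $|\beta(s)|\le\min\{1,2/|s|\}$, so $|s\psi(s)|\le4\chi(|s|)$. Since $\varphi(s)=\int_1^2e^{-ts}\,dt$, we also have $|1-\varphi(s)|\le\tfrac32|s|$.

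**Lemma 3.3.** *Let $B\ge2$ and $0<\xi\le1/2$. There is a rational function $\Psi(y_0,\dots,y_d)$ such that, for $y\in\mathbb H^{d+1}$ and $s=y_0+\cdots+y_d$,*

1. *$|s\Psi(y)|\le9\chi(|s|)$;*
2. *$|s|\,|\Psi(y)-\psi(s)|\le\xi\chi(|s|)$ if $\max_i|y_i|\le B$.*

*For a scalar $y_0\in\mathbb H$ and $y_i=\tau A_i$ with $\tau>0$, it can be applied in $cd(B+\log^2(d/\xi))$ steps while storing $\mathcal O(1)$ tensors.*

These lemmas are proved in Appendices A and B.

### 3.3. One cycle of the method

Fix $0<\eta\le1/2$, an integer $M\ge2$, and $L\ge1$. Set
$$
\xi=e^{-L},\qquad p=\delta+dD,\qquad \tau_k=2^k\xi/p,\qquad t_{kj}=M(\tau_k-\tau_0)+j\tau_k .
$$
Let $K$ be the smallest integer with $\tau_K\delta\ge L$. A cycle has *stages* $k=0,\dots,K-1$, and stage $k$ uses the time step $\tau_k$. Note that $t_{00}=0$ and $t_{kM}=t_{k+1,0}$.

From $\beta(2s)=\beta(s)(1+e^{-s})/2$, we find that
$$
\varphi(s)(1-e^{-s})=s\psi(s),\qquad \varphi(s)-\varphi(2s)=s\psi(s)\bigl(1+\tfrac12e^{-s}\bigr).
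$$
Consequently,
$$
\varphi(s)-e^{-Ms}\varphi(2s)=s\psi(s)\sum_{j=0}^{M+1}b_je^{-js},\qquad b_0=\dots=b_M=1,\quad b_{M+1}=\tfrac12 .
$$
Put $s=\tau_k\sigma$, multiply by $e^{-t_{k0}\sigma}$, and sum over the stages. The left-hand side telescopes:
$$
\varphi(\tau_0\sigma)-e^{-t_{K0}\sigma}\varphi(\tau_K\sigma)=\sigma\sum_{k=0}^{K-1}\tau_k\psi(\tau_k\sigma)\sum_{j=0}^{M+1}b_je^{-t_{kj}\sigma}.\tag{3.4}
$$

We replace each factor on the right by a rational function. At time $t$, we resolve only the band
$$
I_i(t)=\{0\}\cup\{\omega:\ g_i(\omega)<\infty,\ t\,g_i(\omega)\le L\}.
$$
This is a compact interval that shrinks as $t$ grows. Let $w(t)=\sum_i|I_i(t)|$ be the total length. By Fubini's theorem,
$$
\int_0^\infty w(t)\,dt=2\pi L\,\Gamma_* .\tag{3.5}
$$

For $0\le j\le M$, let $P_{kji}$ be given by Lemma 3.2 with
$$
I=\tau_kI_i(t_{kj}),\qquad a=2/\xi,\qquad \zeta=\xi/(dM).
$$
Let $\Psi_k$ be given by Lemma 3.3 with $B=B_k=\tau_kw(t_{k0})+2/\xi$.

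> **Algorithm 1.** One cycle for $\delta X+\sum_iX\times_iA_i=F$.
>
> 1. Set $\tilde X:=F\times_1(A_1+pI)^{-1}$ and $V_0:=F-\delta\tilde X-\sum_i\tilde X\times_iA_i$.
> 2. For $k=0,\dots,K-1$:
>    - For $j=0,\dots,M$, set $V_{j+1}:=e^{-\tau_k\delta}\,V_j\times_1P_{kj1}(\tau_kA_1)\cdots\times_dP_{kjd}(\tau_kA_d)$.
>    - Apply $\tau_k\Psi_k(\tau_k\delta,\tau_kA_1,\dots,\tau_kA_d)$ to $\sum_{j=0}^{M+1}b_jV_j$, and add the result to $\tilde X$.
>    - Set $V_0:=V_M$.
> 3. Return $\tilde X$.

The sum over $j$ can be accumulated as it is generated, so only $\mathcal O(1)$ tensors are stored.

### 3.4. Verifying that the cycle contracts

**Lemma 3.4.** *Algorithm 1 has accuracy $2000Me^{-L}$.*

*Proof.* Define $U_{00}=1$ and
$$
U_{k,j+1}=U_{kj}\,e^{-\tau_k\delta}\prod_iP_{kji}(\tau_kx_i),\qquad U_{k+1,0}=U_{kM}.
$$
Each factor has modulus at most one on $E$. The residual function of the cycle is $R_0R_1$, where
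$$
R_0=1-\frac{\sigma}{x_1+p},\qquad R_1=1-\sigma\sum_{k=0}^{K-1}\tau_k\Psi_k(\tau_k\delta,\tau_kx)\sum_{j=0}^{M+1}b_jU_{kj}.
$$
Fix $x\in E$. Call stage $k$ *active* if $\tau_k|\sigma|\le1/\xi$. All stages before an active stage are active.

*The time steps.* We claim that in an active stage,
$$
|U_{kj}-e^{-t_{kj}\sigma}|\le10\xi,\qquad 0\le j\le M+1 .\tag{3.6}
$$
The function $U_{kj}$ is a product over consecutive time steps from $0$ to $t_{kj}$, all in active stages. Consider one that has length $\tau$ and starts at a time $t$ with $t\operatorname{Re}\sigma\le L$. By Lemma 3.1, each $\tau x_i$ is within $2/\xi$ of $\mathrm i\tau I_i(t)$. By Lemma 3.2, the factor for this time step differs from $e^{-\tau\sigma}$ by at most $\zeta\sum_i\chi(\tau|x_i|)$.

A stage has at most $2M$ time steps. So by (3.3), these errors sum to at most $2M\cdot4d\cdot\zeta=8\xi$. If every time step in the product is of this kind, (3.6) follows.

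Otherwise, let $t$ be the first starting time with $t\operatorname{Re}\sigma>L$. The partial product up to time $t$ is within $8\xi$ of $e^{-t\sigma}$, so its modulus is at most $9\xi$. Later factors cannot increase it. Since $|e^{-t_{kj}\sigma}|\le\xi$, (3.6) follows again.

*The terms of (3.4).* Write $\chi_k=\chi(\tau_k|\sigma|)$ and
$$
\mathcal E_{kj}=\tau_k|\sigma|\,\bigl|\Psi_kU_{kj}-\psi(\tau_k\sigma)e^{-t_{kj}\sigma}\bigr| .
$$
In an active stage, (3.6) and Lemma 3.3(1) give
$$
\mathcal E_{kj}\le90\xi\chi_k+\tau_k|\sigma|\,|\Psi_k-\psi(\tau_k\sigma)|\,|e^{-t_{kj}\sigma}| .
$$
If $t_{k0}\operatorname{Re}\sigma\le L$, then Lemma 3.1 and $0\in I_i(t_{k0})$ give $|\tau_kx_i|\le B_k$ for all $i$. Also, $\tau_k\delta\le1/\xi\le B_k$. By Lemma 3.3(2), the last term is then at most $\xi\chi_k$. If instead $t_{k0}\operatorname{Re}\sigma>L$, it is at most $(9+4)\chi_k\xi$. In both cases, $\mathcal E_{kj}\le103\xi\chi_k$.

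In the inactive stages, $\mathcal E_{kj}\le13\chi_k$, and these $\chi_k$ sum to at most $2\xi$. Using (3.3), we obtain $\sum_k\mathcal E_{kj}\le438\xi$ for each $j$.

We have $\sum_jb_j\le2M$ and $|\varphi(\tau_K\sigma)|\le e^{-\tau_K\delta}\le\xi$. Therefore, (3.4) gives
$$
|R_1|\le|1-\varphi(\tau_0\sigma)|+900M\xi\le\tfrac32\tau_0|\sigma|+900M\xi .
$$

*The first solve.* We have $|\sigma-x_1|\le p$ and $|x_1+p|\ge\max\{|x_1|,p\}$. Hence $|R_0|\le2p/|x_1+p|\le2$ and $|\sigma R_0|\le4p$. It follows that
$$
|R_0R_1|\le6\xi+1800M\xi\le2000M\xi .\qquad∎
$$

### 3.5. Counting the steps

**Theorem 3.5.** *Suppose that P1 and P2 hold, and let $0<\eta\le1$. There is a constant $C=C(\eta,d)$ such that, for all $0<\epsilon<1$,*
$$
N(\epsilon)\le\bigl((1+\eta)\Gamma_*+C\log(2+\kappa)\bigr)\log(C/\epsilon),
$$
*where $\Gamma_*\le\Gamma$ is given by (3.2). The method stores $\mathcal O(1)$ tensors. For fixed $\eta$, $C$ is bounded by a polynomial in $d$.*

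*Proof.* We first count the steps in one cycle with $\eta\le1/2$. Since $w$ is nonincreasing, $\tau_kw(t_{kj})$ is at most the integral of $w$ over $[t_{k,j-1},t_{kj}]$ for $1\le j\le M$. These intervals do not overlap, so (3.5) gives
$$
\sum_k\sum_{j=1}^M\tau_kw(t_{kj})\le2\pi L\Gamma_* .
$$
For $k\ge1$, the interval $[t_{k-1,0},t_{k0}]$ has length $M\tau_k/2$. Also, $\tau_0w(0)\le d^2D/p\le d$. Hence
$$
\sum_k\tau_kw(t_{k0})\le d+4\pi L\Gamma_*/M .
$$
Lemmas 3.2 and 3.3 now give the following counts. Here, $C'$ is bounded by a polynomial in $d$, $M$, $e^L$, and $1/\eta$.

| Part of the cycle | Number of steps, at most |
|---|---|
| $P_{kji}$ with $1\le j\le M$ | $(1+\eta)L\Gamma_*+C'K$ |
| $P_{k0i}$ and $\Psi_k$ | $c\,d\,L\Gamma_*/M+C'K$ |
| First solve and two residuals | $2d+1$ |

Choose $M=\lceil cd/\eta\rceil$, with $c\ge1$ as in the table, and then $L=\eta^{-1}\log(2000M)$. Since
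$$
K\le1+\log_2\bigl(Le^L(1+d\kappa)\bigr),
$$
a cycle takes at most $(1+2\eta)L\Gamma_*+C\log(2+\kappa)$ steps. By Lemma 3.4, its accuracy is $e^{-(1-\eta)L}$.

Repeating the cycle on successive residuals reaches accuracy $\epsilon$ after at most
$$
\frac{\log(1/\epsilon)+L}{(1-\eta)L}
$$
cycles. Multiplying the two counts and replacing $\eta$ by $\eta/6$ proves the bound. The last claim holds because $e^L=(2000M)^{1/\eta}$. ∎

Theorems 2.1 and 3.5 together prove (1.2).

## 4. When the two bounds meet

### 4.1. Tangential contact

The leading constant is exact in the limit when two of the sets have no corner at the point of contact.

**Corollary 4.1.** *Fix compact convex sets $E_i$ as in (3.1), and let $\delta\to0$. Suppose that, for at least two of the sets, the imaginary axis is the only supporting line at $0$. Then $\Lambda/\Gamma\to1$.*

*Proof.* Call these sets $E_i$ and $E_j$. The tangent cone of each at $0$ is either $\mathbb H$ or the imaginary axis. So for every $\theta>0$, there is an $\omega_0>0$ such that both sets contain a point of real part at most $\theta|\omega|$ at each height $|\omega|\le\omega_0$.

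At these heights, $g_i(\omega)\le\delta+2\theta|\omega|$. By (3.2),
$$
\Gamma\ge\frac1{2\pi\theta}\log\frac{2\theta\omega_0}\delta .
$$
Since $\theta$ is arbitrary, $\log(2+\kappa)=o(\Gamma)$. Now (1.2) gives $1\le\Lambda/\Gamma\le1+\eta+o(1)$ for every $\eta>0$. ∎

### 4.2. General convex sets

With no assumption on the contact, only a constant factor is lost.

**Corollary 4.2.** *If P1 and P2 hold, then $N(\epsilon)\le C_d\bigl(1+\Gamma\log(2/\epsilon)\bigr)$ for all $0<\epsilon<1$, where $C_d$ depends only on $d$. In particular, $\Gamma\le\Lambda\le C_d\Gamma$.*

*Proof.* Choose $x_1\in E_1$ and $x_2\in E_2$ of modulus $D/2$. Then $E_2\supset[0,x_2]$ and $S_2\supset[-\delta,-\delta-x_1]$. Every circle $|z|=t$ with $\delta\le t\le D/2$ meets both sets. Applying Cauchy–Schwarz on these circles in (2.1) gives
$$
\Gamma\ge\frac{\log(\kappa/2)}{4\pi^2}.\tag{4.1}
$$

We also use Teichmüller's theorem [1, Ch. 4]. It says that a ring separating $\{0,-1\}$ from $\{v,\infty\}$ is conformally an annulus whose radii have ratio at most $16(1+|v|)$. The Möbius map that sends $0,\,x_2,\,-\delta-x_1$ to $0,\,-1,\,\infty$ sends $-\delta$ to a point $v$ with $|v|\le4\delta(\delta+D)/D^2$. Therefore,
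$$
\Gamma\ge\frac1{2\log(4+8/\kappa)}.\tag{4.2}
$$

If $\kappa\ge d^{-2}$, then (4.1) and (4.2) show that $\log(2+\kappa)\le C_d\Gamma$. The claim then follows from Theorem 3.5 with $\eta=1$.

If $\kappa<d^{-2}$, we repeat the single solve $r=1/(x_1+\delta)$, whose residual function satisfies $|R|\le d\kappa\le\sqrt\kappa$. Here (4.2) gives $\Gamma\ge1/(6\log(1/\kappa))$. So $(d+1)(1+12\Gamma\log(1/\epsilon))$ steps suffice. ∎

## 5. Spectral solvers on the cube

The ultraspherical discretization in [7] produces a symmetric pentadiagonal matrix $\tilde A\in\mathbb R^{n\times n}$ with spectrum in $[-1,-1/(30n^4)]$ [7, App. B]. After diagonal scaling and multiplication by $-\tilde A^{-1}$ in each direction, the equation on the cube [7, (5.2)] takes the form (1.1) with
$$
A_1=A_2=A_3=-\tilde A^{-1},\qquad E_i=[1,30n^4].
$$
Since $(A_i-pI)^{-1}=-(I+p\tilde A)^{-1}\tilde A$, every step costs $\mathcal O(n^3)$ operations. The lower bounds below concern ADI methods that use only these spectral intervals, as those in [7] do.

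### 5.1. Poisson's equation

Here $\Gamma_*=0$ and $\kappa=(30n^4-1)/3$. Theorem 2.1, Theorem 3.5, and (4.1) give $\Lambda=\Theta(\log n)$.

The linear system can thus be solved in $\mathcal O(n^3\log n\log(2/\epsilon))$ operations, compared with the $\mathcal O(n^3(\log n)^3\log(1/\epsilon))$ reported in [7]. The order of the step count cannot be lowered. Douglas's iteration [5] attains this order too. We do not know whether $\Lambda/\Gamma\to1$ for these intervals.

### 5.2. The damped Helmholtz equation

Consider $-\nabla^2u-k^2(1+\mathrm i\alpha)u=f$ with zero Dirichlet conditions, where $3<k^2\le30n^4$ and $0<\alpha\le1$. The same discretization gives (1.1) with $A_1$ replaced by $A_1-k^2(1+\mathrm i\alpha)I$.

For each $i$, the sets $E_i$ and $S_i$ are parallel segments at distance $\delta=\alpha k^2$, and they overlap along a length $k^2-3$. This gives $\Gamma_*$ explicitly, and $\kappa\le10n^4/\alpha$. Hence, for every $\eta>0$,
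$$
\frac{3(1-3/k^2)}{2\pi\alpha}\;\le\;\Lambda\;\le\;(1+\eta)\frac{3(1-3/k^2)}{2\pi\alpha}+C_\eta\log\frac{2n}\alpha .
$$
If $k\to\infty$ and $\alpha\log(2n/\alpha)\to0$, then $\Lambda\sim3/(2\pi\alpha)$. In this limit, three-term ADI attains the Zolotarev rate.

## Appendix A. One pole per wavelength

The threshold of one pole per wavelength is known for unitary approximation of the exponential [12]. Gaussian quadrature for Stieltjes functions is also a standard device (see, for example, [6]). We need a bound on a half-disk, with an error that vanishes at the origin.

*Proof of Lemma 3.2.* Choose $\omega_0\in2\pi\mathbb Z$ within $\pi$ of the midpoint of $I$. Put $z=y-\mathrm i\omega_0$ and $\rho=\ell/2+a+\pi$. The disk $\mathcal D=\{y:|z|\le\rho\}$ contains every point within $a$ of $\mathrm iI$. In particular, it contains the unit disk, and $|y|\le2\rho$ on $\mathcal D$.

We start from the expansion
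$$
\tanh\frac y2=\tanh\frac z2=\sum_{k\ge0}\frac{4z}{z^2+\lambda_k^2},\qquad \lambda_k=(2k+1)\pi .
$$
Keep the terms with $\lambda_k\le\rho'=(1+\eta/2)\rho$. The remaining terms sum to
$$
4z\int\frac{d\nu(u)}{1+z^2u},
$$
where $\nu$ is a positive measure on $[0,\rho'^{-2}]$ of mass at most $\sum_k\lambda_k^{-2}=1/8$. Replace $\nu$ by its $m$-point Gaussian rule, and call the resulting approximation to $\tanh(y/2)$ $f(y)$. The nodes and weights are positive, so $\operatorname{Re}f\ge0$ for $\operatorname{Re}y>0$. Moreover,
$$
\deg f\le\rho'/\pi+1+2m .\tag{A.1}
$$

The error $\mathcal E(y)=f(y)-\tanh(y/2)$ is analytic on $\mathcal D$, and $\mathcal E(0)$ is purely imaginary. The rule matches the first $2m$ moments of $\nu$. Expanding $(1+z^2u)^{-1}$ in a geometric series, with $q=(\rho/\rho')^2\le1-\eta/2$, gives
$$
|\mathcal E|\le\frac{\rho\,q^{2m}}{1-q}\le\frac{2\rho}\eta e^{-\eta m}\le\frac\zeta{8\rho}\quad\text{on }\mathcal D,\qquad\text{for }\ m=\Bigl\lceil\frac1\eta\log\frac{16\rho^2}{\eta\zeta}\Bigr\rceil .
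$$

Let $\tilde f=f-\mathcal E(0)$. It has the same real part as $f$, and its error on $\mathcal D$ is at most $\zeta/(4\rho)$. By Schwarz's lemma, its error is at most $\zeta|y|/(4\rho)$ for $|y|\le1$. Hence its error is at most $\zeta\chi(|y|)/2$ throughout $\mathcal D$.

Set $P=(1-\tilde f)/(1+\tilde f)$. The map $v\mapsto(1-v)/(1+v)$ sends $\mathbb H$ into the closed unit disk with Lipschitz constant $2$, and it sends $\tanh(y/2)$ to $e^{-y}$. This proves both bounds on $P$ for $\operatorname{Re}y>0$. They extend to the imaginary axis by continuity.

Finally, the degree bound follows from (A.1) and the inequality $\log\rho\le\eta^2\rho/(8\pi)+\log(8\pi/\eta^2)$. ∎

## Appendix B. Integrating over one time step

Let $\Pi_m(y)=\theta_m(-y/2)/\theta_m(y/2)$ be the diagonal Padé approximant to $e^{-y}$, where
$$
\theta_m(z)=\sum_{k=0}^m\frac{(m+k)!}{2^k\,k!\,(m-k)!}\,z^{m-k}.
$$
We use three classical facts. First, $\theta_m$ has no zeros in $\mathbb H$, so $|\Pi_m|\le1$ there, with equality on the imaginary axis [10, §IV.4]. Second, for real $v$ [14, §10.49(iv)],
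$$
|\theta_m(\mathrm iv)|^2=\sum_{k=0}^m\frac1{4^k}\binom{2k}k\frac{(m+k)!}{(m-k)!}\,v^{2m-2k}.\tag{B.1}
$$
Third, repeated integration by parts gives the remainder formula
$$
\frac{\theta_m(y/2)e^{-y}-\theta_m(-y/2)}{\theta_m(0)}=\frac{(-1)^{m+1}y^{2m+1}}{(2m)!}\int_0^1u^m(1-u)^me^{-uy}\,du .\tag{B.2}
$$

**Lemma B.1.** *Let $m\ge1$ and $y\in\mathbb H$. If $|y|\le m$, then $|\Pi_m(y)-e^{-y}|\le2^{-m}|y|$. Also, $H_m=(\Pi_m+\Pi_{m+1})/2$ satisfies $|yH_m(y)|\le9m$ on all of $\mathbb H$.*

*Proof.* By (B.1) and the maximum principle for $1/\theta_m$, we have $|\theta_m|\ge\theta_m(0)$ on $\mathbb H$. So for $|y|\le m$, (B.2) gives
$$
|\Pi_m(y)-e^{-y}|\le\frac{|y|^{2m+1}}{4^m(2m)!}\le|y|\Bigl(\frac{e|y|}{4m}\Bigr)^{2m}\le2^{-m}|y| .
$$

The polynomial $\theta_m(-z)\theta_{m+1}(z)-\theta_{m+1}(-z)\theta_m(z)$ has degree $2m+1$ and, by (B.2), vanishes to that order at $0$. It therefore equals $2(-1)^mz^{2m+1}$.

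The coefficient of $v^{2m-2k}$ in (B.1) is at most $(m+\frac12)^{2k}$. Put $u=(m+2)^2/v^2$. If $u<1$, then the parallelogram law and a geometric series give
$$
|H_m(2\mathrm iv)|^2=1-\frac{v^{4m+2}}{|\theta_m(\mathrm iv)\,\theta_{m+1}(\mathrm iv)|^2}\le1-(1-u)^2\le2u .
$$
The bound $2u$ is trivial if $u\ge1$. Thus $|yH_m(y)|\le2\sqrt2(m+2)\le9m$ on the imaginary axis. The maximum principle extends this to $\mathbb H$. ∎

*Proof of Lemma 3.3.* For an integer $\mu\ge2$, put
$$
m=\lceil B/\mu\rceil+\mu,\qquad B'=18m\mu,\qquad Y=(d+1)B',\qquad m_j=\lceil2^{-j}B'\rceil+\mu .
$$
Since $B\le B'\le18(B+2\mu^2)$, we can choose $\mu\le c\log(dB/\xi)$ so that $3Y^32^{-\mu}\le\xi$. Define
$$
H(z)=H_m(z/\mu)^\mu,\qquad \tilde\beta(y)=\prod_{j=1}^\mu\frac12\Bigl(1+\prod_{i=0}^d\Pi_{m_j}(2^{-j}y_i)\Bigr),\qquad \Psi(y)=\tilde\beta(y)^2\prod_{i=0}^dH(y_i).
$$
Every factor has modulus at most one. Applying the factors in turn needs $\mathcal O(1)$ stored tensors. The number of steps in each direction is at most
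$$
\mu(2m+1)+2\sum_{j=1}^\mu m_j\le c(B+\mu^2)\le c\bigl(B+\log^2(d/\xi)\bigr).
$$

For $z\in\mathbb H$, Lemma B.1 gives
$$
|H(z)-e^{-z}|\le2^{-\mu}B\ \ \text{ if }|z|\le B,\qquad |H(z)|\le2^{-\mu}(B'/|z|)^2\ \ \text{ if }|z|\ge B'.\tag{B.3}
$$
We also have
$$
\beta(s)=\beta(2^{-\mu}s)\prod_{j=1}^\mu\frac{1+e^{-2^{-j}s}}2,\qquad |\beta(2^{-\mu}s)-1|\le2^{-\mu-1}|s| .
$$
Comparing the two products factor by factor, again with Lemma B.1, we obtain
$$
|\tilde\beta(y)-\beta(s)|\le2^{-\mu}Y\qquad\text{if }\max_i|y_i|\le B'.\tag{B.4}
$$

Since $|\Psi|\le1$, part 1 follows once we show that $|s|^2|\Psi|\le9$. If $\max_i|y_i|\le B'$, then $|s|\le Y$, and (B.4) gives $|s\tilde\beta|\le2+2^{-\mu}Y^2\le3$. Otherwise, (B.3) applied to the largest coordinate gives $|s|^2|\Psi|\le2^{-\mu}Y^2\le1$.

For part 2, suppose that $\max_i|y_i|\le B$. Then (B.3) and (B.4) give $|\Psi-\psi(s)|\le3Y2^{-\mu}\le\xi/Y^2$. Since $\max\{1,|s|\}\le Y$, we have $|s|/Y^2\le\chi(|s|)$, which completes the proof. ∎
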